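# On the Optimal Convergence Rate of Polynomial Approximations to the Gaussian Mixture Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

The entropy of a Gaussian mixture model (GMM) has no closed form, but the expectation of any polynomial in its density does. Dahlke and Pacheco (2023) used this fact to construct convergent Taylor and Legendre approximations, and left the rate of convergence open. We find the exact rate of their Taylor series. We also show that their Legendre series and later weighted least-squares fits converge at best algebraically. We then give explicit polynomials of degree $N$, built from the same closed-form moments, whose error is $O(e^{-c\sqrt N})$ for every GMM in every dimension. The constant $c>0$ and one tuning parameter depend on the mixture. Without tuning, any prescribed rate $e^{-o(\sqrt N)}$ is attained for all GMMs by a single sequence of polynomials. Worst-case lower bounds over two-component mixtures show that both statements are sharp. The upper bounds extend to cross-entropy and KL divergence.

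## 1 Introduction

Entropy is a standard objective in variational inference and experimental design, and Gaussian mixtures are a standard model in both. Their combination requires numerical approximation. One deterministic approach replaces the logarithm in $H(p)=\mathbb E[-\log p(X)]$ by a polynomial of degree $N$. The result is a linear combination of the moments $\mathbb E[p(X)^k]$, $k\le N$, which are known exactly. These moments become expensive as $N$ grows, so it matters how much accuracy can be extracted from them.

Dahlke and Pacheco [5, Theorems 4.2 and 4.5] proved that the Taylor and Legendre choices converge for every GMM, without giving a rate. Joudeh and Škorić [13] obtained better empirical accuracy with weighted least-squares fits. We begin by showing that these methods are slow. In dimension $d$ the Taylor error has exact order $(\log N)^{d/2-1}/N$, and the extrapolation proposed in [5] only halves it (Theorem 3.1). The least-squares methods are limited to algebraic rates, outside one exceptional setting (Theorem 3.2).

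The singularity of the logarithm at zero suggests that algebraic rates are unavoidable. Our main result, Theorem 4.2, shows that they are not. Multiplying the Taylor coefficients by an explicit filter gives root-exponential convergence under exactly the hypotheses of [5, Theorem 4.2]. For a fixed mixture, the degree needed for accuracy $\varepsilon$ falls from roughly $1/\varepsilon$ to $O(\log^2(1/\varepsilon))$. The filtered polynomial need not be close to the logarithm pointwise. Its error cancels when integrated against a GMM.

We finish with lower bounds. No polynomial of large degree $N$ has error below $e^{-5\sqrt N}$ throughout a simple two-component family on which our upper bound is uniform (Theorem 4.3). Theorem 4.4 identifies the rates that can be attained without tuning to the mixture.

## 2 Preliminaries

This section fixes notation and recalls the existing approximations.

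### 2.1 Gaussian Mixture Entropy

A GMM is a density $p(x)=\sum_{i=1}^M w_i\,\mathcal N(x\mid\mu_i,\Sigma_i)$ on $\mathbb R^d$, with positive weights and positive definite covariances. For $X\sim p$ and a scale $a>0$, put

$$Y=p(X)/a,\qquad \Lambda(z)=\mathbb E[Y^z].$$

Then $H(p)=-\log a+\mathbb E[-\log Y]$. For integers $k\ge0$, the multinomial theorem writes $\Lambda(k)$ as a finite sum of Gaussian integrals [5, Lemma 4.1]. The explicit choice $a=\sum_iw_i|2\pi\Sigma_i|^{-1/2}$ always satisfies $a\ge\max p$.

### 2.2 Taylor Polynomials

For $a>\frac12\max p$, the Taylor approximation of [5] is

$$\hat H^T_N=-\log a+\sum_{n=1}^N\frac{\mathbb E[(1-Y)^n]}{n}
=-\log a+\sum_{k=1}^N(-1)^{k-1}\binom Nk\frac{1-\Lambda(k)}k.\tag{1}$$

Their *Taylor limit* is its Aitken extrapolation. With $d_n=\hat H^T_n-\hat H^T_{n-1}$, it reads

$$\hat H^{TL}_N=\hat H^T_N+\frac{d_N^2}{d_{N-1}-d_N}.$$

### 2.3 Orthogonal Polynomials

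For $\alpha>-1$, let $\Pi_N$ be the orthogonal projection of $-\log y$ onto polynomials of degree at most $N$ in $L^2([0,1],y^\alpha dy)$. For $a\ge\max p$, set

$$\hat H_N^{(\alpha)}=-\log a+\mathbb E[\Pi_N(Y)].$$

The Legendre approximation of [5] has $\alpha=0$ and $a>\max p$. The fit of [13] with weight exponent $r$ has $\alpha=r+2$ and $a=\max p$.

We also use the Chebyshev polynomials, defined by $T_n(\cos\theta)=\cos n\theta$.

## 3 Convergence Rates of Polynomial Approximations

We first quantify the limits of the existing methods and then construct a faster one. Proofs appear in the Appendix.

### 3.1 Slow Convergence of Existing Approximations

**Theorem 3.1** (Exact Taylor Rate). *Let $p$ be a GMM and $a>\frac12\max p$. Put $E=\bigcup_i\{x:x^\top\Sigma_i^{-1}x\le2\}$ and $\gamma=\frac{ad}2\operatorname{vol}(E)$. As $N\to\infty$,*

$$H(p)-\hat H^T_N\sim\gamma\,\frac{(\log N)^{d/2-1}}N,\qquad H(p)-\hat H^{TL}_N\sim\frac\gamma2\,\frac{(\log N)^{d/2-1}}N.$$

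This answers the question raised in [5, Section 4.4].

**Theorem 3.2** (Algebraic Barrier for Least Squares). *Let $p$ be a GMM, $a\ge\max p$ and $\alpha>-1$. Suppose that $a>\max p$ or $(d,\alpha)\ne(2,0)$. Then there is a finite $k$ such that $H(p)-\hat H^{(\alpha)}_N$ is not $O(N^{-k})$.*

Some exception is necessary. For a single planar Gaussian with $a=\max p$, the variable $Y$ is uniform and the fit with $\alpha=0$ is exact.

### 3.2 Filtered Taylor Approximation of the Logarithm

For an integer $m\ge1$ define

$$W_m(s)=T_m\Big(1+\frac{2s}m\Big)\prod_{j\ge1}T_{2^{j-1}}\Big(1+\frac{2s}m\Big)^{\lfloor m/(2^jj^2)\rfloor}.\tag{2}$$

The product is finite, and $\deg W_m\le m(1+\pi^2/12)<2m$. The first factor grows quickly on the positive axis. The others provide decay in a thin region around the negative axis.

**Lemma 3.3** (Filter Estimates). *There is an absolute constant $c_0\in(0,1/180]$ such that the following hold.*

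1. *For all $s\in\mathbb C$, $|W_m(s)|\le e^{4\sqrt{m|s|}}$ and $|W_m(s)|\le(2+4|s|/m)^{2m}$.*
2. *For $0<\sigma\le1$, $W_m(\sigma)\ge\max\{1,\frac12e^{\frac74\sqrt{\sigma m}}\}$.*
3. *Put $\ell=\log(m/|s|)$. If $\operatorname{Re}s<0$, $|s|\le c_0m$ and $|\operatorname{Im}s|\le c_0|s|/\ell^2$, then $|W_m(s)|\le2e^{-c_0\sqrt{m|s|}/\ell^2}$.*

Fix $\sigma\in(0,1]$; for entropy we take $\sigma=1$. Our replacement for $-\log y$ is the polynomial of degree $N$

$$P_{N,m}(y)=\sum_{k=1}^N(-1)^{k-1}\binom NkQ(k)\frac{1-y^k}k,\qquad Q(z)=\frac{W_m(z+\sigma)}{W_m(\sigma)}.\tag{3}$$

Taking $Q\equiv1$ instead would recover (1).

Call a bounded positive random variable $Y$ *$\sigma$-regular*, with constants $B,K\ge1$, if:

- $\Lambda(z)=\mathbb E[Y^z]$ is finite for real $z>-\sigma$, and $\Lambda(-\frac{127}{128}\sigma)\le B$;
- $\Lambda$ extends holomorphically to $\mathbb C\setminus(-\infty,-\sigma]$, with

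$$|\Lambda(z)|\le\exp\Big(B\,(1+|\operatorname{Re}z|)\Big(\frac{|z|}{|\operatorname{Im}z|}\Big)^K\Big)\qquad(\operatorname{Re}z\le0,\ \operatorname{Im}z\ne0).\tag{4}$$

**Lemma 3.4** (Filtered Series of Log). *Let $Y$ be $\sigma$-regular with $Y\le b<2$. There is a constant $C$, depending only on $\sigma,B,K,b$, such that*

$$\big|\mathbb E[-\log Y]-\mathbb E[P_{N,m}(Y)]\big|\le Ce^{-\sqrt{\sigma m}}\qquad\text{whenever }C\le m\le N/C.$$

## 4 GMM Entropy Approximations

We now apply the filtered polynomial to Gaussian mixtures and show that its rate is optimal.

### 4.1 Filtered Entropy Approximation

The main step is to verify regularity, and in particular the growth bound (4). We allow two different mixtures so that cross-entropy is covered as well.

**Lemma 4.1** (Complex Powers of GMMs). *Let $p,g$ be GMMs on $\mathbb R^d$, $X\sim p$ and $a>0$. Let $\sigma\in(0,1]$ satisfy $\mathbb E[g(X)^{-\sigma'}]<\infty$ for all $0<\sigma'<\sigma$. Then $g(X)/a$ is $\sigma$-regular. When $g=p$, one may take $\sigma=1$.*

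Substituting (3) into the entropy gives the estimator

$$\hat H^F_{N,m}=-\log a+\sum_{k=1}^N\frac{(-1)^{k-1}}k\binom Nk\frac{W_m(k+1)}{W_m(1)}\Big(1-\frac{\mathbb E[p(X)^k]}{a^k}\Big).\tag{5}$$

It uses the same moments as the Taylor and Legendre approximations of order $N$. Its coefficients depend only on $N$ and $m$.

**Theorem 4.2** (Root-Exponential Convergence). *Let $p$ be any GMM and $a>\frac12\max p$. There is a constant $C=C(p,a)$ such that*

$$\big|H(p)-\hat H^F_{N,m}\big|\le Ce^{-\sqrt m}\qquad\text{whenever }C\le m\le N/C.\tag{6}$$

*In particular:*

1. *The choice $m=\lfloor N/C\rfloor$ gives error $O(e^{-c\sqrt N})$ with $c=C^{-1/2}$.*
2. *For any positive sequence $r_N=o(\sqrt N)$, the choice $m=\lceil r_N^2+\sqrt N\rceil$ gives error $O(e^{-r_N})$ for every GMM.*

For example, $m=\lceil N/\log N\rceil$ gives error $O(e^{-\sqrt{N/\log N}})$, whatever the dimension, the number of components or the covariances. Cross-entropy and KL divergence are treated in A.3.

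### 4.2 Optimality of the Rate

For $0\le\eta\le\frac13$ and $\kappa\ge0$, let

$$f(r)=(1-\eta)e^{-r}+\eta e^{-(1+\kappa)r},\qquad Z=\int_0^\infty f(r)\,dr\in[\tfrac23,1].$$

For $A\in(0,1]$, let $\mathcal F_A$ be the family of densities $p(x)=Af(\pi AZ|x|^2)$ on $\mathbb R^2$ obtained as $\eta$ and $\kappa$ vary. Each is a mixture of at most two centered isotropic Gaussians. All members have maximum $A$, so the next bound also covers rules that rescale by $\max p$.

**Theorem 4.3** (Lower Bound for All Polynomials). *There is an absolute $N_0$ such that, for $N\ge N_0$, $A\in(0,1]$ and every real polynomial $P$ of degree at most $N$,*

$$\sup_{p\in\mathcal F_A}\big|H(p)-\mathbb E[P(p(X))]\big|\ge e^{-5\sqrt N}.$$

*Conversely, (6) holds with $a=1$ and a single constant $C_A$ for all $p\in\mathcal F_A$. Hence the best worst-case error on $\mathcal F_A$ is $e^{-\Theta(\sqrt N)}$.*

The small loss between the tuned and untuned rates in Theorem 4.2 is also necessary.

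**Theorem 4.4** (Rates Attainable without Tuning). *For a positive sequence $r_N$, the following are equivalent.*

1. *There are real polynomials $P_N$ of degree at most $N$ such that $H(p)-\mathbb E[P_N(p(X))]=O(e^{-r_N})$ for every GMM with $\max p\le1$, uniformly on each family $\mathcal F_A$.*
2. *$r_N=o(\sqrt N)$.*

## 5 Related Work

Huber et al. [10] expand the log-density around the component means. Dahlke and Pacheco [5] showed that this expansion can diverge, and introduced the convergent polynomials in the density that are our starting point. The closest later work is that of Joudeh and Škorić [13], whose weighted fits are evaluated numerically. We know of no earlier superpolynomial rate for approximations of this kind. Other deterministic methods include pairwise bounds [15] and approximations for separated components [8], which have no order to increase. Gauss–Hermite quadrature [18] does have one, but its tensor grid grows exponentially with dimension.

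Recovering Shannon or von Neumann entropy from Rényi entropies is an established idea. Harvey et al. [9] interpolate at non-integer orders near one. D'Hoker et al. [6] and Vijay et al. [19] use analytic continuation from integer orders.

Several of our tools are classical. The contour formula for the error is the Nörlund–Rice integral [7]. Polynomially weighted differences appear in Levin's transformations [16], and Chebyshev acceleration of series appears in Cohen et al. [4]. The product in (2) adapts Ingham's construction [11] and is a fast decreasing polynomial in the spirit of Ivanov and Totik [12]. Continuing complex powers by resolution of singularities goes back to Bernstein and Gelfand [2] and Atiyah [1]. Kamimoto et al. [14] study continuation of one-dimensional local zeta functions to a slit plane. We use the rectilinearization theorem of Cluckers and Miller [3]. Our lower bound uses a Blaschke product, as is usual in rational approximation since Newman [17].

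## 6 Limitations

The constant $C(p,a)$ is not explicit and may be large, especially in high dimension. Our results are asymptotic, and we report no experiments at small orders. The coefficients in (5) alternate in sign and can have size $e^{O(N)}$, so the moments should be computed to $O(N)$ digits. Unlike the Taylor series with $a\ge\max p$, our estimator is not guaranteed to be a lower bound.

The optimality results concern polynomial rules and the worst case over $\mathcal F_A$. They do not exhibit a single hard mixture, and they do not cover nonlinear functions of the moments.

## 7 Discussion

The moments used by existing polynomial methods determine the entropy far more accurately than those methods reveal. An explicit reweighting turns algebraic convergence into root-exponential convergence for every GMM, and two components already prevent a better worst-case order. The main practical question left open is how to bound $C(p,a)$ from the mixture parameters. Such a bound would turn (6) into a computable error certificate.

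## References

[1] M. F. Atiyah. Resolution of singularities and division of distributions. *Comm. Pure Appl. Math.* 23, 1970.

[2] I. N. Bernstein and S. I. Gelfand. Meromorphy of the function $P^\lambda$. *Funktsional. Anal. i Prilozhen.* 3, 1969.

[3] R. Cluckers and D. J. Miller. Lebesgue classes and preparation of real constructible functions. *J. Funct. Anal.* 264, 2013. Numbering follows arXiv:1209.3439.

[4] H. Cohen, F. Rodriguez Villegas and D. Zagier. Convergence acceleration of alternating series. *Experiment. Math.* 9, 2000.

[5] C. Dahlke and J. Pacheco. On convergence of polynomial approximations to the Gaussian mixture entropy. *NeurIPS*, 2023.

[6] E. D'Hoker, X. Dong and C.-H. Wu. An alternative method for extracting the von Neumann entropy from Rényi entropies. arXiv:2008.10076.

[7] P. Flajolet and R. Sedgewick. Mellin transforms and asymptotics: finite differences and Rice's integrals. *Theoret. Comput. Sci.* 144, 1995.

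[8] T. Furuya, H. Kusumoto, K. Taniguchi, N. Kanno and K. Suetake. Theoretical error analysis of entropy approximation for Gaussian mixtures. arXiv:2202.13059.

[9] N. Harvey, J. Nelson and K. Onak. Sketching and streaming entropy via approximation theory. *FOCS*, 2008.

[10] M. Huber, T. Bailey, H. Durrant-Whyte and U. Hanebeck. On entropy approximation for Gaussian mixture random vectors. *IEEE MFI*, 2008.

[11] A. E. Ingham. A note on Fourier transforms. *J. London Math. Soc.* 9, 1934.

[12] K. G. Ivanov and V. Totik. Fast decreasing polynomials. *Constr. Approx.* 6, 1990.

[13] B. Joudeh and B. Škorić. Numerical evaluation of Gaussian mixture entropy. arXiv:2503.14047.

[14] J. Kamimoto, H. Mizuno and T. Nose. Analytic continuation of local zeta functions to a slit complex plane: the one-dimensional case. arXiv:2608.07972.

[15] A. Kolchinsky and B. Tracey. Estimating mixture entropy with pairwise distances. *Entropy* 19, 2017.

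[16] D. Levin. Development of non-linear transformations for improving convergence of sequences. *Int. J. Comput. Math.* 3, 1973.

[17] D. J. Newman. Rational approximation to $|x|$. *Michigan Math. J.* 11, 1964.

[18] J. W. Shim. Gauss–Hermite quadrature for Gaussian-mixture entropy with an action-space Hermite surrogate. arXiv:2608.21467.

[19] A. Vijay, A. Raj, J. Kudler-Flam, B. Vermersch, A. Elben and L. Nie. Analytically continuing the randomized measurement toolbox. arXiv:2511.02912.

## A Appendix

The letters $c,C$ denote positive constants that may change from line to line.

### A.1 Section 3 Proofs

**Proof of Theorem 3.1.** Write $p/a=\sum_ie^{-q_i}=e^{-t}$ with quadratic $q_i$, and put $\pi_i=e^{t-q_i}$. Use polar coordinates $x=r\theta$, and let $h(\theta)=\frac12\min_i\theta^\top\Sigma_i^{-1}\theta$. Uniformly in $\theta$, as $r\to\infty$,

$$t=r^2h(\theta)+O(r),\qquad r\,\partial_rt=\sum_i\pi_i\big(2q_i+O(r)\big)=2t+O(r).$$

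The last step uses $0\le\sum_i\pi_iq_i-t\le\log M$.

For large $\tau$, each ray therefore meets $\{t=\tau\}$ exactly once, at $r\sim(\tau/h(\theta))^{1/2}$. The volume $V(\tau)$ of $\{t\le\tau\}$ satisfies

$$V'(\tau)=\int\frac{r^{d-1}}{\partial_rt}\,d\theta\sim\frac{\tau^{d/2-1}}2\int h^{-d/2}d\theta=\frac d2\operatorname{vol}(E)\,\tau^{d/2-1}.$$

For large $\tau$, the density of $t(X)$ is $ae^{-\tau}V'(\tau)$. Hence, for small $y>0$, the variable $Y$ has the continuous density

$$aV'(\log(1/y))\sim\gamma\,(\log(1/y))^{d/2-1}.\tag{7}$$

Put $e_n=\mathbb E[(1-Y)^n]$ and $L_n=(\log n)^{d/2-1}$. Since $\sup Y<2$, values of $Y$ bounded away from zero contribute exponentially little. The right side of (7) is slowly varying, so the substitution $y=u/n$ gives

$$e_n\sim\gamma L_n/n,\qquad e_{n-1}-e_n=\mathbb E[Y(1-Y)^{n-1}]\sim\gamma L_n/n^2.$$

Thus $H(p)-\hat H_N^T=\sum_{n>N}e_n/n\sim\gamma L_N/N$. Also $d_N=e_N/N\sim\gamma L_N/N^2$, and

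$$d_{N-1}-d_N=\frac{e_{N-1}}{N(N-1)}+\frac{e_{N-1}-e_N}N\sim\frac{2\gamma L_N}{N^3}.$$

The Aitken correction is therefore asymptotic to $\gamma L_N/(2N)$. ∎

**Proof of Theorem 3.2.** The Jacobi polynomials

$$J_n(y)=\frac{y^{-\alpha}}{n!}\frac{d^n}{dy^n}\big[y^{n+\alpha}(1-y)^n\big]$$

are orthogonal for $y^\alpha dy$ on $[0,1]$, with squared norm $1/(2n+\alpha+1)$. For $n\ge1$, integrating by parts $n$ times gives

$$\int_0^1(-\log y)J_n(y)y^\alpha dy=\frac1n\int_0^1y^\alpha(1-y)^ndy\asymp n^{-\alpha-2}.$$

Hence $|\hat H_n^{(\alpha)}-\hat H_{n-1}^{(\alpha)}|\asymp n^{-\alpha-1}|\mathbb E J_n(Y)|$.

Suppose the error decays faster than every power of $N$. Then so does $\mathbb EJ_N(Y)$. Each fixed derivative of $J_n$ is polynomially bounded in $n$ on $[0,1]$, so

$$h=\sum_{n\ge0}(2n+\alpha+1)\,\mathbb E[J_n(Y)]\,J_n\in C^\infty[0,1].$$

The measure $y^\alpha h(y)dy$ has the same moments as $Y$, so it is the law of $Y$.

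If $b=\max p/a<1$, then $h$ vanishes on $[b,1]$ and is flat at $b$. But $p/a>b-\varepsilon$ on a ball of radius $c\sqrt\varepsilon$ around a maximizer. This gives $\Pr(Y>b-\varepsilon)\ge c\varepsilon^{d/2}$, a contradiction.

In all cases, (7) gives $h(y)\sim\gamma y^{-\alpha}(\log(1/y))^{d/2-1}$ at zero. A smooth function is either flat at zero or asymptotic to a multiple of $y^j$ for an integer $j\ge0$. Since $\alpha>-1$, this forces $(d,\alpha)=(2,0)$. Thus either hypothesis of the theorem is contradicted. ∎

**Proof of Lemma 3.3.** The polynomial $T_n(1+2s/m)$ has only negative roots, so its coefficients in $s$ are nonnegative. Therefore

$$|T_n(1+2s/m)|\le T_n(1+2|s|/m)=\cosh\big(2n\operatorname{arsinh}\sqrt{|s|/m}\big).$$

This is at most $e^{2n\sqrt{|s|/m}}$ and at most $(2+4|s|/m)^n$, which proves part 1.

At $s=\sigma$, every factor of (2) is at least one. Applying $\operatorname{arsinh}x\ge\frac78x$, valid on $[0,1]$, to the first factor proves part 2.

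For part 3, put $\rho=\sqrt{|s|/m}$ and $\theta=\arcsin\sqrt{-s/m}$, with principal branches. Then $T_n(1+2s/m)=\cos2n\theta$. For small $c_0$, the hypotheses give

$$\rho/2\le|\theta|\le2\rho,\qquad|\operatorname{Im}\theta|\le2c_0\rho/\ell^2.$$

Choose $j\ge1$ with $\frac12<2^j|\theta|\le1$. Then $2^{-j}\ge\rho/2$ and $j\le\log_2(2/\rho)\le\ell$. So the $j$th exponent in (2) is at least $m\rho/(2\ell^2)-1$.

We have $|\operatorname{Im}2^j\theta|\le4c_0$ and $\cos\frac12<e^{-1/10}$. For small $c_0$ it follows that $|\cos2^j\theta|\le e^{-1/10}$. Bounding every other factor by $|\cos2n\theta|\le e^{2n|\operatorname{Im}\theta|}$ gives

$$|W_m(s)|\le\exp\Big(\frac1{10}-\Big(\frac1{20}-8c_0\Big)\frac{m\rho}{\ell^2}\Big).$$

Since $m\rho=\sqrt{m|s|}$ and $c_0\le1/180$, part 3 follows. ∎

**Proof of Lemma 3.4.** Put $\Delta(y)=-\log y-P_{N,m}(y)$. We may assume that $m$ is large and $N\ge5m$. In Steps 1 and 2 we also assume $Y\le1$.

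*Step 1: a contour integral.* Let $h(z)=(1-\Lambda(z))/z$, so that $h(0)=\mathbb E[-\log Y]$. By (3),

$$\mathbb E\Delta(Y)=\sum_{k=0}^N(-1)^k\binom NkQ(k)h(k).$$

Let $\omega(z)=\prod_{k=1}^N(1-z/k)^{-1}$. The residue of $\omega(z)/z$ at $k\in\{0,\dots,N\}$ is $(-1)^k\binom Nk$. Writing $s=z+\sigma$, we obtain

$$\mathbb E\Delta(Y)=\frac1{2\pi i\,W_m(\sigma)}\oint\omega(z)\,W_m(s)\,(1-\Lambda(z))\,\frac{dz}{z^2},\tag{8}$$

where the contour surrounds $[0,N]$.

Put $r_0=\sigma/64$ and $\vartheta(r)=c_0/\log^2(m/r)$. Let $\delta\in(0,c_0]$ be a constant chosen below, and take $m\ge r_0/\delta$. We open the contour to a curve symmetric about the real axis. In the $s$-plane, its upper half has three pieces:

- $\Gamma_1$ is the arc $|s|=r_0$ from argument $0$ to argument $\pi-\vartheta(r_0)$.
- $\Gamma_2$ is the curve $s=re^{i(\pi-\vartheta(r))}$, $r_0\le r\le\delta m$.
- $\Gamma_3$ is the upward vertical ray from the end of $\Gamma_2$.

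This curve separates the cut from the poles. To its right, $\Lambda$ is bounded at infinity, by (4) and $Y\le1$. So is $\omega(z)W_m(s)$, since $2m\le N$. The integrand is thus $O(|z|^{-2})$ there, which justifies the deformation.

On the curve, $\operatorname{Re}z<0$, so $|\omega|\le1$. Also $\int|dz|/|z|^2\le C$. Indeed, $|z|\ge\sigma/2$ on $\Gamma_1$; on $\Gamma_2$ we have $|z|\ge r$ and $|dz|\le2\,dr$; and $\operatorname{Re}z\le-\sigma$ on $\Gamma_3$.

*Step 2: the three pieces.* On $\Gamma_1$, Lemma 3.3 gives $|W_m(s)|\le e^{\sqrt{\sigma m}/2}$. If $\arg s\le\pi/3$, then $\operatorname{Re}z\ge-\frac{127}{128}\sigma$ and $|\Lambda|\le B$. Otherwise $|\operatorname{Im}z|\ge r_0\vartheta(r_0)/2$, and (4) gives $|\Lambda|\le\exp(C\log^{2K}m)$.

On $\Gamma_2$, put $\ell=\log(m/r)$. Here $|z|\le65r$ and $|\operatorname{Im}z|\ge c_0r/(2\ell^2)$. Thus $|\Lambda|\le\exp(C_1r\ell^{2K})$, with $C_1$ independent of $\delta$. Choose $\delta$ so that

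$$C_1e^{-\ell/2}\ell^{2K+2}\le c_0\qquad\text{for all }\ell\ge\log(1/\delta).$$

Then $C_1r\ell^{2K}\le c_0\sqrt{mr}/\ell^2$, and part 3 of Lemma 3.3 gives $|W_m(s)(1-\Lambda(z))|\le4$.

On $\Gamma_3$, the number $u=-\operatorname{Re}z$ lies in $[\delta m/2,2m]$, and $|z|/|\operatorname{Im}z|$ is bounded in terms of $\delta$. So $|1-\Lambda|\le e^{Cm}$. Since $|s|\le|z|$ and $|k-z|\ge\max(k,|z|)$,

$$|W_m(s)|\prod_{k=1}^{2m}|1-z/k|^{-1}\le\Big[\Big(2+\frac{4|z|}m\Big)\min\Big(1,\frac{2m}{|z|}\Big)\Big]^{2m}\le100^m.$$

The remaining factors of $\omega$ satisfy

$$\prod_{k=2m+1}^N|1-z/k|^{-1}\le\exp\Big(-\sum_{k=2m+1}^N\frac u{k+u}\Big)\le\Big(\frac{5m}N\Big)^{\delta m/2}.$$

Hence $|\omega W_m(1-\Lambda)|\le1$ on $\Gamma_3$ once $N/m$ exceeds a constant.

Inserting these bounds and part 2 of Lemma 3.3 into (8) gives

$$|\mathbb E\Delta(Y)|\le C\exp\big(-\tfrac54\sqrt{\sigma m}+C\log^{2K}m\big)\le Ce^{-\sqrt{\sigma m}}.$$

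*Step 3: values above one.* Now let $1<b<2$ and put $Y_1=\min(Y,1)$. The difference $\mathbb E[Y^z]-\mathbb E[Y_1^z]=\mathbb E[(Y^z-1)\mathbf 1_{Y>1}]$ is entire, and is bounded by $2$ on $\operatorname{Re}z\le0$. So $Y_1$ is $\sigma$-regular with constants $B+2,K$, and Step 2 applies to it. As $\Delta(1)=0$, it remains to bound $\Delta$ on $[1,b]$.

Differentiating (3) gives

$$\frac d{d\tau}\Delta(e^\tau)=-\sum_{k=0}^N(-1)^k\binom NkQ(k)e^{k\tau}=-Q\Big(\frac d{d\tau}\Big)(1-e^\tau)^N.$$

Choose $\rho>0$ and $b'<1$ such that $|1-e^\tau|\le b'$ for complex $\tau$ within distance $\rho$ of $[0,\log b]$. For $j\le2m$, Cauchy's estimate bounds the $j$th derivative of $(1-e^\tau)^N$ on this interval by $(b')^N(2m/\rho)^j$. The coefficients of $Q$ are nonnegative, so

$$\sup_{[1,b]}|\Delta|\le(b')^NQ(2m/\rho)\le(b')^N(6+8/\rho)^{2m}.$$

This is at most $e^{-m}$ once $N/m$ exceeds a constant. ∎

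### A.2 Section 4 Proofs

We use the following special case of a published result.

**Rectilinearization** ([3, Theorem 1.5 and the remark following it]). *Take finitely many semialgebraic functions on a semialgebraic set $D\subset\mathbb R^d$. Up to a null set, $D$ is a finite disjoint union of images of sets $\mathcal B\times(0,1)^n$ under analytic diffeomorphisms, where $\mathcal B\subset\mathbb R^{d-n}$ is bounded and open. In these coordinates $(y,w)$, each given function, and the Jacobian determinant, has the form*

$$c\,w_1^{k_1}\cdots w_n^{k_n}\,U(y,w).$$

*Here $c\in\mathbb R$, $k_j\in\mathbb Z$, and $U$ is positive and analytic on a neighborhood of $\overline{\mathcal B}\times[0,1]^n$.*

This is the parameter-free case of their theorem. There $\overline{\mathcal B}$ is a compact subset of $(0,1]^{d-n}$, so we have absorbed the monomials in $y$ into $U$.

**Proof of Lemma 4.1.** When $g=p$, the choice $\sigma=1$ is allowed because $\int p^\varepsilon<\infty$ for every $\varepsilon>0$. In general, $\Lambda(z)=\int p\,(g/a)^z$ is holomorphic on $\operatorname{Re}z>-\sigma$. By conjugation, it suffices to continue it to the lower half-plane and prove (4) there.

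Changing $a$ multiplies $\Lambda$ by an entire function of modulus $e^{O(|\operatorname{Re}z|)}$, so assume $a\ge\max g$. By linearity, replace $p$ by $e^{-v}$, where $v(x)=1+\frac12(x-\mu)^\top\Sigma^{-1}(x-\mu)$.

*Step 1: coordinates.* Write $g/a=\sum_{i=1}^Me^{-q_i}=e^{-t}$, so that $q_i\ge t\ge0$. Partition $\mathbb R^d$ into finitely many semialgebraic sets with two properties. On each set one $q_j$ is minimal, and each $u_i=q_i-q_j$ is either at most $1$ throughout or greater than $1$ throughout. On such a set, with $q=1+q_j$,

$$t=q-1-\log S,\qquad S=1+\sum_{i\ne j}e^{-u_i},\qquad q\asymp v\asymp1+|x|^2,\qquad0\le u_i\le Cq.$$

Rectilinearize $q$, $v$ and the $u_i$, and set $w_k=e^{-\xi_k}$ with $\xi\in[0,\infty)^n$. It suffices to treat one piece. Let $J$ be the absolute Jacobian in the coordinates $(y,\xi)$. Each of $q,v,u_i,J$ is either identically zero or equal to $e^{b\cdot\xi}U(y,e^{-\xi})$, with $b\in\mathbb Z^n$ and $U$ as above.

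Each $U$ is bounded above and below by positive constants. The inequalities above therefore imply the following, coordinatewise.

- The functions $q$ and $v$ have the same exponent vector $\nu$, and $\nu\ge0$.
- The exponent vector $b$ of each nonzero $u_i$ satisfies either $b\le0$ or $0\le b\le\nu$.

We suppress $y$ from now on. All estimates are uniform in it.

*Step 2: a complex deformation.* Fix $\psi\in(0,\frac12]$ and define $L$ by $e^L=C_*\psi^{-2}$. The constant $C_*$ will be large and independent of $\psi$. In this step, the other constants depend on neither $\psi$ nor $C_*$.

Take a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $\varsigma=\sum_k\nu_k\chi(\xi_k-L)$ and

$$\beta_k(\xi)=\frac{\chi(\xi_k-L)\,\mathbf 1_{\nu_k\ge1}}{\varsigma+1-\chi(\varsigma)},\qquad\lambda=\nu\cdot\beta.$$

The denominator is bounded below, so $\beta$ has bounded derivatives. Moreover:

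- $0\le\beta_k\le\lambda\le1$;
- $\beta_k>0$ implies $\nu_k\ge1$ and $\xi_k>L$;
- $\lambda<1$ implies $\xi_k<L+1$ for every $k$ with $\nu_k\ge1$.

For $0\le\phi\le\frac\pi2-\psi$, let $\zeta=\xi+i\phi\beta(\xi)$. Then $|e^{-\zeta_k}-e^{-\xi_k}|\le2\lambda e^{-L}$. Each $\log U$ is holomorphic with bounded gradient on a fixed complex neighborhood of $\overline{\mathcal B}\times[0,1]^n$. For large $C_*$, each of our functions $F=e^{b\cdot\xi}U$ therefore satisfies

$$F(\zeta)=F(\xi)\exp\big(i\phi\,b\cdot\beta+O(\lambda e^{-L})\big).\tag{9}$$

We take $C_*$ large enough that the error term has modulus at most $\lambda\psi/4$.

We claim that each $u=u_i$ satisfies

$$|e^{-u(\zeta)}-e^{-u(\xi)}|\le C\lambda e^{-L}\psi^{-2}.\tag{10}$$

The left side is at most $|u(\zeta)-u(\xi)|\exp(-\min\{\operatorname{Re}u(\zeta),u(\xi)\})$. For $u\not\equiv0$ there are three cases.

- If $b\cdot\beta=0$, then $|u(\zeta)-u(\xi)|\le C\lambda e^{-L}u(\xi)$ and $\operatorname{Re}u(\zeta)\ge u(\xi)/2$. This gives (10).
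- If $b\cdot\beta<0$, then $b\le0$ and $u(\xi)\le Ce^{-L}$. Since $|u(\zeta)-u(\xi)|\le C\lambda u(\xi)$, we again get (10).
- If $b\cdot\beta>0$, then $0\le b\le\nu$ and $u(\xi)\ge ce^L$. Since $b\cdot\beta\le1$, we have $|\arg u(\zeta)|\le\frac\pi2-\frac34\psi$, and so $\operatorname{Re}u(\zeta)\ge\psi u(\xi)/2$. The left side of (10) is then at most $C\lambda u(\xi)e^{-\psi u(\xi)/2}\le C\lambda/(\psi^2u(\xi))$, which suffices.

For large $C_*$, (10) gives $|S(\zeta)-S(\xi)|\le\lambda/2$. Hence $\operatorname{Re}S(\zeta)\ge\frac12$, and the principal logarithm satisfies $|\log S(\zeta)-\log S(\xi)|\le\lambda$.

If $\lambda>0$, then $q(\xi)\ge ce^L$, so $t(\xi)\ge q(\xi)/2$ for large $C_*$. It follows that

$$t(\zeta)-e^{i\phi\lambda}t(\xi)=O\big(\lambda e^{-L}q(\xi)+\lambda\big)=O\big(\lambda e^{-L}t(\xi)\big).$$

If $\lambda=0$, then $\zeta=\xi$. After enlarging $C_*$ once more and fixing it, we have in all cases

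$$t(\zeta)=t(\xi)e^{i\phi\lambda+\epsilon}\ \text{ with }|\epsilon|\le\tfrac14\lambda\psi,\qquad\operatorname{Re}v(\zeta)\ge\tfrac12\psi\,v(\xi),\qquad|J(\zeta)|\le2J(\xi).\tag{11}$$

*Step 3: the integral is unchanged.* Let $z>0$. Fix $y$ and those $\xi_k$ with $\nu_k=0$, none of which is moved. In the remaining variables, $e^{-v-zt}J\,d\zeta$ is a holomorphic form of top degree near the deformation, so it is closed.

Apply Stokes' theorem over $0\le\phi\le\frac\pi2-\psi$ and $0\le\xi_k\le R$. A face $\xi_k=0$ contributes nothing, because $\zeta_k\equiv0$ there. On a face $\xi_k=R$, (11) gives $\operatorname{Re}t(\zeta)\ge0$ and bounds the integrand by $O(e^{CR-c\psi e^R})$. These faces vanish as $R\to\infty$.

The contribution of our piece to $\Lambda(z)$ therefore equals

$$I_\psi(z)=\int_{\mathcal B}\int_{[0,\infty)^n}e^{-v(\zeta)-zt(\zeta)}J(\zeta)\det(\mathrm{Id}+i\phi D\beta)\,d\xi\,dy,\qquad\phi=\tfrac\pi2-\psi.$$

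*Step 4: continuation and growth.* Let $\Omega_\psi=\{z\ne0:-\pi+\frac32\psi<\arg z<\frac12\psi\}$.

Where $\lambda=1$, (11) places $\arg t(\zeta)$ in $[\frac\pi2-\frac54\psi,\frac\pi2-\frac34\psi]$. So $\operatorname{Re}(zt(\zeta))\ge0$ for $z\in\Omega_\psi$.

Where $\lambda<1$, the value $t(\zeta)$ lies in the closed first quadrant. It also satisfies $|t(\zeta)|\le C\psi^{-K}$, with $K=\max(1,2\sum_k\nu_k)$.

Finally, $\iint e^{-\psi v/2}J\,d\xi\,dy\le\int_{\mathbb R^d}e^{-\psi v/2}dx\le C\psi^{-d/2}$.

By dominated convergence, $I_\psi$ is holomorphic on $\Omega_\psi$. These functions agree with the original integral on the positive axis. By the identity theorem, they continue it to the whole lower half-plane.

Given $z$ with $\operatorname{Re}z\le0$ and $\operatorname{Im}z<0$, take $\psi=|\operatorname{Im}z|/(2|z|)$, so that $z\in\Omega_\psi$. Where $\lambda<1$,

$$\operatorname{Re}(-zt)=|\operatorname{Re}z|\operatorname{Re}t-|\operatorname{Im}z|\operatorname{Im}t\le C|\operatorname{Re}z|\,\psi^{-K}.$$

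Thus $|I_\psi(z)|\le C\psi^{-d/2}\exp(C|\operatorname{Re}z|\psi^{-K})$. Summing over the finitely many pieces and components proves (4). ∎

**Proof of Theorem 4.2.** By Lemma 4.1, $Y=p(X)/a$ is $1$-regular, and $Y\le\max p/a<2$. Since $\hat H^F_{N,m}=-\log a+\mathbb E[P_{N,m}(Y)]$, Lemma 3.4 gives (6). Both stated choices of $m$ satisfy $C\le m\le N/C$ for all large $N$. ∎

**Proof of Theorem 4.3.** For $p\in\mathcal F_A$ and any integrable test function $\varphi$,

$$\mathbb E[\varphi(p(X))]=Z^{-1}\int_0^\infty f\,\varphi(Af)\,dr.$$

*Lower bound.* Let $\varepsilon$ be the supremum in the statement. Write $y(\log A+P(Ay))=\sum_{k=1}^{N+1}c_ky^k$ and set

$$F(\eta,\kappa)=\int_0^\infty\Big(f\log f+\sum_kc_kf^k\Big)dr.$$

This is $-Z$ times the approximation error, so $|F|\le\varepsilon$. Differentiation at $\eta=0$ gives

$$\Phi(\kappa):=\partial_\eta F(0,\kappa)=-\frac1{(1+\kappa)^2}+\frac1{1+\kappa}+\sum_{k=1}^{N+1}\frac{kc_k}{k+\kappa}-\sum_{k=1}^{N+1}c_k.$$

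No choice of $P$ affects the double pole. The rational function

$$\Phi(-\zeta^2)\Big(\frac{\zeta-1}{\zeta+1}\Big)^2\prod_{k=2}^{N+1}\frac{\zeta-\sqrt k}{\zeta+\sqrt k}$$

is bounded and holomorphic on $\operatorname{Re}\zeta\ge0$. At $\zeta=iy$ its modulus is $|\Phi(y^2)|$. Evaluating at $\zeta=1$ and using the maximum principle,

$$\sup_{\kappa\ge0}|\Phi(\kappa)|\ge\frac1{16}\prod_{k=2}^{N+1}\frac{\sqrt k-1}{\sqrt k+1}=\frac1{16}\exp\Big(-2\sum_{j=1}^N\operatorname{arsinh}j^{-1/2}\Big)\ge\frac{e^{-4\sqrt N}}{16}.\tag{12}$$

Next, $f=e^{-r}(1-\eta(1-e^{-\kappa r}))$. So $\int f\log f$ is holomorphic in $|\eta|<1$ and bounded there by an absolute constant. Truncate its power series at degree $N+1$. This shows that $F(\cdot,\kappa)$ is within $C3^{-N}$, on $[0,\frac13]$, of a polynomial of degree at most $N+1$ with the same derivative at zero. Markov's inequality on $[0,\frac13]$ gives

$$|\Phi(\kappa)|\le6(N+1)^2(\varepsilon+C3^{-N}).$$

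Together with (12), this yields $\varepsilon\ge e^{-5\sqrt N}$ for $N\ge N_0$.

*Uniform upper bound.* By Lemma 3.4, it suffices to show that $Y=p(X)$ is $1$-regular with constants depending only on $A$. We have

$$\Lambda(z)=\frac1{AZ}\int_0^\infty e^{-(1+z)t(r)}dr,\qquad t(r)=r-\log A-\log(1-\eta+\eta e^{-\kappa r}).$$

Since $t(r)\ge r$ for $r\ge0$, the value $\Lambda(-\frac{127}{128})$ is uniformly bounded.

For $\operatorname{Re}r\ge0$, the argument of the last logarithm has real part at least $\frac13$ and modulus at most $1$. So $t$ is holomorphic there, with $|t(r)-r|\le C_A$. For $\operatorname{Re}r\ge1$ we also have $|t'(r)-1|\le\kappa e^{-\kappa}\le1/e$.

Fix $z_0$ with $\operatorname{Re}z_0\le0$ and $\operatorname{Im}z_0=-\psi|z_0|<0$. Choose $\phi\in(0,\frac\pi2)$ with $\cos\phi=\psi/3$. Replace the path of integration by $[0,1]$ followed by the ray $r=1+\rho e^{i\phi}$, $\rho\ge0$.

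The new integral is holomorphic on the half-plane $\operatorname{Re}((1+z)e^{i\phi})>0$, and by Cauchy's theorem it equals $\Lambda(z)$ for $z>0$. This half-plane contains $z_0$ and avoids $(-\infty,-1]$, so the integral represents $\Lambda(z_0)$. On the ray,

$$\operatorname{Im}t\ge\rho(\sin\phi-1/e)\ge\rho/2,\qquad|\operatorname{Re}t-\rho\psi/3|\le C_A.$$

Hence $\operatorname{Re}(-z_0t)\le C_A|\operatorname{Re}z_0|$ along the whole path, and $|\Lambda(z_0)|\le C_A\psi^{-1}e^{C_A|\operatorname{Re}z_0|}$. This is (4), uniformly on $\mathcal F_A$. ∎

**Proof of Theorem 4.4.** If $r_N=o(\sqrt N)$, take $P_N=P_{N,m}$ with $\sigma=1$ and $m=\lceil r_N^2+\sqrt N\rceil$. Theorems 4.2 and 4.3, with $a=1$, give statement 1.

Conversely, assume statement 1. If $p$ is a planar Gaussian with maximum $y\le1$, then $p(X)$ is uniform on $(0,y)$. So the polynomials $R_N(y)=\int_0^yP_N$ form a bounded sequence at each $y\in(0,1]$. By Baire's theorem, they are uniformly bounded on some interval. Bernstein's bound on the growth of a polynomial away from an interval then gives $|R_N|\le C^N$ on the unit disc. By Cauchy's estimate, all coefficients of $P_N$ are at most $C_2^N$ in modulus, for some constant $C_2$.

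Fix $\delta\in(0,1)$ and choose $A\le\frac12$ with $C_2A^\delta\le1/e$. Deleting the terms of $P_N$ of degree above $n=\lceil\delta N\rceil$ changes it by at most $e^{-N}$ on $[0,A]$. Apply Theorem 4.3 to the truncated polynomial. For large $N$,

$$e^{-5\sqrt n}-e^{-N}\le\sup_{p\in\mathcal F_A}\big|H(p)-\mathbb E[P_N(p(X))]\big|\le C_Ae^{-r_N}.$$

Therefore $\limsup r_N/\sqrt N\le5\sqrt\delta$. Since $\delta$ was arbitrary, $r_N=o(\sqrt N)$. ∎

### A.3 Extension to Cross-Entropy

Let $p,g$ be GMMs, $X\sim p$ and $a>\frac12\max g$. Let $\widehat\Sigma$ be the covariance of any component of $g$. Choose $\sigma\in(0,1]$ with $\sigma\Sigma_i\preceq\widehat\Sigma$ for every component covariance $\Sigma_i$ of $p$, and use this $\sigma$ in (3).

**Corollary A.3.1** (Cross-Entropy). *There is a constant $C=C(p,g,a,\sigma)$ such that*

$$\Big|\mathbb E[-\log g(X)]+\log a-\mathbb E\big[P_{N,m}(g(X)/a)\big]\Big|\le Ce^{-\sqrt{\sigma m}}\qquad\text{whenever }C\le m\le N/C.$$

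*Proof.* For $0<\sigma'<\sigma$ we have $\sigma'\widehat\Sigma^{-1}\prec\Sigma_i^{-1}$ for every $i$. Bounding $g$ below by the chosen weighted component shows that $\mathbb E[g(X)^{-\sigma'}]<\infty$. Now apply Lemmas 4.1 and 3.4. ∎

The moments $\mathbb E[g(X)^k]$ are again finite sums of Gaussian integrals. Subtracting (5) from this cross-entropy estimate gives a closed-form approximation of $\mathrm{KL}(p\,\|\,g)$ with error $O(e^{-c\sqrt N})$.
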